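# A converse theorem for conical dimension below the angle π/4, and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Michea and Zha showed that a well sampled $d$-dimensional manifold has conical dimension $d$. We prove a converse for cones of half-angle $\theta<\pi/4$. Suppose that each point of a subset of Hilbert space has its own $d$-dimensional cone, and that of any two points, one lies in the cone of the other. Then the set is a union of $(d+1)^{O_\theta(d^2)}$ pieces that embed in $\mathbb R^d$ with distortion $O_\theta(1)$. These bounds do not depend on the ambient dimension or on the number of points. No such bounds hold at $\pi/4$, the angle of the original definition.

We then introduce multiscale neighborhoods for which the points of conical dimension at most $d$ always satisfy this hypothesis, with a slightly larger angle. Under random sampling from an arbitrary distribution, we bound from below the probability that points of a $d$-dimensional piece pass the test. Applications include a polynomial-time algorithm, for fixed $d$ and accuracy, that extracts such pieces from arbitrary data, and a characterization of the probability measures on separable Hilbert space that are carried by Lipschitz graphs.

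## 1 Introduction

An estimate of intrinsic dimension is usually passed on to a dimension reduction method. It is thus taken as evidence that the data admit that many coordinates. The standard guarantees run in the other direction: they assume a manifold and deduce the value of the estimate.

Classical estimators use local covariance matrices [7] or the growth of the mass of balls [10]. Yang, Michea and Zha [17] proposed the *conical dimension*, the least dimension of a cone at a point that contains its neighbors. They aimed at unevenly sampled and intersecting manifolds. They left open how to choose neighborhoods, how to approximate their estimator better, and how to split data into submanifolds. Later guarantees for intersecting manifolds, such as [1, 4], assume bounds on the density and on the angles of intersection. The test of [6] concerns approximation by one manifold of bounded reach and volume. Bounds on covering numbers cannot by themselves certify coordinates, since a doubling subset of Hilbert space need not embed bi-Lipschitzly in any Euclidean space [13].

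Cones are also classical in geometric measure theory. Badger and Naples [2] used them to characterize the Radon measures on $\mathbb R^m$ that are carried by countably many Lipschitz graphs. Naples [12] treated pointwise doubling measures on Hilbert space. In these arguments, points are grouped by the direction of their cones, and the number of directions needed grows with the ambient dimension.

This article shows what conical dimension certifies without any model for the data. All constants below are independent of the ambient dimension.

- For half-angles below $\pi/4$, a cone condition on all pairs of points yields boundedly many bi-Lipschitz charts in $\mathbb R^d$ (Theorem 2.1). The angle is sharp, and the charts cannot in general be linear.
- With multiscale neighborhoods and slightly narrower cones, this applies to the points of conical dimension at most $d$ in any data set (Theorem 2.2).
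- Under independent sampling from any distribution $\mu$, let $q(x)$ be the probability that $x$ passes this test. Then $\int_\Gamma q^{-c}\,d\mu\le1$ for every $d$-dimensional piece $\Gamma$ that fits in still narrower cones, whatever $\mu$ does elsewhere (Theorem 2.3). The exponent $c$ is exponentially small in $d$.

Section 2 proves these theorems and derives bounds on the entropy of decompositions of $\mu$. Section 3 treats computation and noise. Section 4 gives examples, and Section 5 concludes.

## 2 Conical dimension

### 2.1 Notations and Definitions

Let $H$ be a separable real Hilbert space, for instance $\mathbb R^m$, and fix $d\ge1$. A *plane* is a linear subspace $V$ of dimension at most $d$. We write $P_V$ for orthogonal projection, and $B$, $\bar B$ for open and closed balls. For $0\le\theta<\pi/2$, let
$$C_\theta(x,V)=\{y:\ |P_V(y-x)|\ge\cos\theta\,|y-x|\}.$$
The cones of [17] have $\theta=\pi/4$. A set is *$r$-separated* if its distinct points are at distance at least $r$. The letter $C$ denotes constants that depend only on the angles involved and on the parameter $\lambda$ introduced below.

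**Definition 2.1.** Given a plane $V_x$ for each $x\in Y$, say that $x$ *sees* $y$ if $y\in C_\theta(x,V_x)$. The set $Y$ is

- a *weak $\theta$-sheet* if the planes can be chosen so that, of any two points, at least one sees the other;
- a *$\theta$-sheet* if they can be chosen so that every point sees all the others;
- a *$\theta$-graph* if this can be done with a single plane.

Thus a $\theta$-graph is the graph of a $\tan\theta$-Lipschitz map on a subset of a plane.

**Definition 2.2.** A set $Y$ is a *$D$-chart* if there are $f:Y\to\mathbb R^d$ and $a>0$ with
$$a|x-y|\le|f(x)-f(y)|\le Da|x-y|\qquad(x,y\in Y).$$

Subsets and closures of $D$-charts are $D$-charts.

We write $T_x:H\to\mathbb R^d$ for $P_{V_x}$ followed by a linear isometry into $\mathbb R^d$. For orthonormal vectors $w_i$,
$$\sum_i|T_xw_i|^2\le d.\tag{1}$$

### 2.2 Definition of the Neighborhoods

The $k$ nearest neighbors cannot support a converse theorem. If every point of a finite set is replaced by $k+1$ very close collinear points, all conical dimensions become one. A neighborhood must therefore represent every scale.

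**Definition 2.3.** Fix $\theta$, a number $\lambda\ge4$, and a finite or infinite sequence $Z_1,Z_2,\dots$ in $H$. Put
$$\mathcal N(x)=\{Z_n:\ |Z_n-x|\le\lambda|Z_j-x|\ \text{ for all }j<n\}.$$
Let $cdim(x)$ be the least dimension of a subspace $V$ with $\mathcal N(x)\subset C_\theta(x,V)$. The *accepted set* $A$ consists of the points $x$ in the closure of $\{Z_n\}$ with $cdim(x)\le d$. We set
$$\theta^+=\theta+\arcsin\frac1{\lambda-1}.$$

A sample is thus a neighbor of $x$ if, when it arrives, it is within a factor $\lambda$ of being the nearest one. Radii proportional to the nearest neighbor distance were used at a single scale by Giesen and Wagner [8].

### 2.3 From cones to charts

**Theorem 2.1.** *Let $\theta<\pi/4$ and $\gamma=\cos\theta-1/\sqrt2$. Every weak $\theta$-sheet in $H$ is a union of at most $(d+1)^{Cd^2}$ sets that are $(56/\gamma)$-charts. For $n$ points of $\mathbb R^m$ with given planes and fixed $\theta$, the charts and their maps can be computed in time polynomial in $n,m,d$.*

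Running times are counted in exact real arithmetic, with singular value decomposition available.

The theorem assumes no relation between the planes of different points. The proof discovers directions one at a time, on smaller and smaller clusters, and (1) limits how often this can happen. Growing a subspace in this way is an idea from subspace approximation [16]. The gluing step adapts the Whitney-type coloring arguments of Seo [15] and Zolotov [18], here without increasing the target dimension. We first need a packing bound.

**Lemma 2.1.** *With $\theta,\gamma$ as above, let $S$ be an $r$-separated weak $\theta$-sheet in a closed ball of radius $Kr$. Then*
$$|S|\le(10\cdot5^{d+1})^{64K^2/\gamma^2}.$$

*Proof.* We may assume $S$ is finite. Put $M=10\cdot5^{d+1}$ and $t=\gamma r/8$. Choose a nonempty $S'\subset S$ maximizing $|S'|M^{-R^2/t^2}$, where $R$ is the radius of the smallest closed ball containing $S'$. Take the center of that ball as the origin.

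Suppose the bound fails. Then the maximum exceeds $1$, so $|S'|\ge2$. Hence $R\ge r/2$ and $t\le\gamma R/4$.

By maximality, a closed ball of radius $\sqrt{R^2-t^2}$ contains at most $|S'|/M$ points of $S'$. For a unit vector $u$, the points $y\in S'$ with $\langle y,u\rangle\ge t$ lie in such a ball, centered at $tu$.

Let $E_x=V_x+\mathbb Rx$. Its unit sphere has a $\frac12$-net of at most $5^{d+1}$ points. If $|P_{E_x}y|\ge2t$, then $\langle y,u\rangle\ge t$ for some $u$ in the net. For each $x$, this therefore happens for at most a tenth of the points $y\in S'$.

Since $2/10+2/M<1$, two independent uniform points $x,y\in S'$ satisfy, with positive probability,
$$|x|^2,\ |y|^2>R^2-t^2,\qquad |P_{E_x}y|,\ |P_{E_y}x|<2t.$$
For such a pair,
$$|x-y|^2\ge2(R^2-t^2)-4tR\ge2(R-2t)^2.$$
Say that $x$ sees $y$. Then
$$(1+\sqrt2\gamma)(R-2t)\le\cos\theta\,|x-y|\le|P_{V_x}(x-y)|\le R+2t.$$
This gives $\sqrt2\gamma R\le2t(2+\sqrt2\gamma)<5t\le\frac54\gamma R$, a contradiction. ∎

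*Proof of Theorem 2.1.* Put
$$\epsilon=\gamma/7,\qquad\eta=\epsilon/100,\qquad G=\lfloor d/\epsilon^2\rfloor+1,\qquad Q=\lfloor(1+4\sqrt G/\epsilon)^d\rfloor.$$
Call a set *good* if it has a map $f$ into $\mathbb R^d$ with
$$\tfrac\epsilon4|x-y|\le|f(x)-f(y)|\le2|x-y|.\tag2$$
Good sets are $(56/\gamma)$-charts. We first treat finite subsets $Y$ of the weak sheet.

Say that $Y$ has *level $j$* if there are orthonormal $w_1,\dots,w_j$ such that
$$|T_xw_i|\ge\epsilon,\qquad|T_xw_i-T_yw_i|\le\epsilon/\sqrt G\qquad(x,y\in Y,\ i\le j).$$
Every set has level $0$. By (1), only the empty set has level $G$. We prove by downward induction that a set of level $j$ is a union of $((\Delta+1)Q)^{G-j}$ good sets, where $\Delta\le C^d$ is specified below.

Let $Y$ be nonempty and of level $j<G$, and let $W=\operatorname{span}(w_1,\dots,w_j)$. Call a unit vector $w\perp W$ *useful* on $S\subset Y$ if $|T_zw|\ge\epsilon$ for all $z\in S$. The unit ball of $\mathbb R^d$ splits into at most $Q$ sets of diameter at most $\epsilon/\sqrt G$. Sorting by the value of $T_zw$ shows that

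$$\text{a subset with a useful vector is a union of }Q\text{ sets of level }j+1.\tag3$$

Fix $x_0\in Y$ and put $L=T_{x_0}P_W$. Then
$$\|L\|\le1,\qquad\|T_xP_W-L\|\le\epsilon\quad(x\in Y).\tag4$$
Let $\sigma=\min\{|L^*b|:b\in\mathbb R^d,\ |b|=1\}$.

**Case 1: $\sigma\ge1/\sqrt2$.** We show that $L$ satisfies (2). Suppose $x$ sees $y\ne x$, and put
$$u=\frac{y-x}{|y-x|},\qquad a=\frac{P_{V_x}u}{|P_{V_x}u|},\qquad t=\langle a,u\rangle\ge\cos\theta,\qquad\xi=|P_Wa|.$$
The vector $T_xa$ has norm one, and $P_Wa=(T_xP_W)^*T_xa$. So (4) gives $\xi\ge\sigma-\epsilon$, and hence $\xi^2\ge\frac12-2\epsilon$. Also
$$|P_Wa-\xi^2a|=\xi\sqrt{1-\xi^2}\le\tfrac12,\qquad|u-ta|\le\sin\theta.$$
Therefore
$$|T_xP_Wu|\ge\langle P_Wa,u\rangle=t\xi^2+\langle P_Wa-\xi^2a,\,u-ta\rangle\ge\frac{\cos\theta-\sin\theta}2-2\epsilon.$$
Since $\cos\theta+\sin\theta\le\sqrt2$, the right side is at least $\gamma-2\epsilon$. By (4), $|Lu|\ge4\epsilon$, so $Y$ is good.

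**Case 2: $\sigma<1/\sqrt2$.** Let $b$ attain the minimum, and let $\Lambda$ be $L$ followed by projection onto $b^\perp\cong\mathbb R^{d-1}$. Then
$$|Lv|\le|\Lambda v|+|v|/\sqrt2\qquad(v\in H).\tag5$$
This frees one coordinate, which we use to record a length scale.

The *candidates* are the normalizations of the nonzero vectors $P_{W^\perp}(x-y)$ with $x,y\in Y$. If a candidate is useful on all of $Y$, then (3) completes the induction step. Otherwise define
$$\rho(x)=\max_{w\text{ a candidate}}\operatorname{dist}\big(x,\{z\in Y:|T_zw|<\epsilon\}\big),$$
with $\rho=0$ if there are no candidates. The function $\rho$ is $1$-Lipschitz. If $\rho(x)>0$, some candidate is useful on $Y\cap B(x,\rho(x))$.

For distinct $x,y\in Y$, write $v=x-y$ and $r=|v|$. We claim that
$$\max(\rho(x),\rho(y))<\epsilon r\quad\Longrightarrow\quad|\Lambda v|\ge\epsilon r.\tag6$$
By the definition of $\rho$, there are $x',y'\in Y$ within $\epsilon r$ of $x,y$ respectively such that $|T_zP_{W^\perp}v|\le\epsilon r$ for $z=x',y'$. (If $v\in W$, take $x'=x$ and $y'=y$.) One of these two points, say $z$, sees the other, so
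$$|T_zv|\ge\cos\theta\,(1-2\epsilon)r-2\epsilon r\ge(\cos\theta-4\epsilon)r.$$
By (4), $|Lv|\ge(\cos\theta-6\epsilon)r$. By (5), $|\Lambda v|\ge(\gamma-6\epsilon)r=\epsilon r$. This proves (6).

The map $\Phi=(\Lambda,\rho):Y\to\mathbb R^d$ is $\sqrt2$-Lipschitz. Call $x,y$ *apart* if $\min(\rho(x),\rho(y))<\epsilon r/2$. For such a pair,
$$\max(\rho(x),\rho(y))\le2r,\qquad|\Phi(x)-\Phi(y)|\ge\epsilon r/2.\tag7$$
The first bound holds because $\rho$ is $1$-Lipschitz. For the second, either (6) applies or the two values of $\rho$ differ by more than $\epsilon r/2$.

*Clusters.* Repeatedly choose as a center an unassigned point $s$ with the largest value of $\rho$. Let its cluster consist of the unassigned points of $\bar B(s,\eta\rho(s))$. Distinct centers satisfy
$$|s-s'|>\eta\max(\rho(s),\rho(s')).$$
Each cluster is a single point or has a useful vector. By (3) and induction, it splits into $n'=Q((\Delta+1)Q)^{G-j-1}$ good sets, some possibly empty.

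*Colors.* Suppose a center $s'\ne s$ is not apart from $s$. Then
$$0<|s-s'|\le2\rho(s)/\epsilon,\qquad\rho(s)\le\rho(s')+|s-s'|\le3\rho(s')/\epsilon.$$
The centers of this kind form an $(\eta\epsilon\rho(s)/3)$-separated subset of $\bar B(s,2\rho(s)/\epsilon)$. Lemma 2.1 bounds their number by an integer $\Delta\le C^d$ depending only on $d$ and $\theta$. So we can color the centers with $\Delta+1$ colors in such a way that centers of equal color are apart.

*Gluing.* Fix a color and an index $i\le n'$. From each cluster of that color take the $i$-th good set, with its map $f_s$. Translate $f_s$ so that it vanishes somewhere, which gives $|f_s|\le4\eta\rho(s)$. On the union of these sets define
$$f(x)=\Phi(s)+f_s(x),\qquad x\text{ in the cluster of }s.$$
Within one cluster, (2) holds. Suppose $x,y$ have different centers, at distance $r$. Applying (7) to the centers gives
$$\big||x-y|-r\big|\le4\eta r,\qquad(\epsilon/2-16\eta)r\le|f(x)-f(y)|\le(\sqrt2+16\eta)r.$$
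Since $\eta=\epsilon/100$, (2) holds again. Thus $Y$ is a union of $(\Delta+1)n'$ good sets, which completes the induction.

At level $0$ we obtain $N=((\Delta+1)Q)^G\le(d+1)^{Cd^2}$ good sets. Every step is explicit, and the recursion has depth at most $G$ and acts on disjoint subsets. This gives the running time.

For an infinite weak sheet, Tychonoff's theorem gives an $N$-coloring in which every finite set of one color is good. Fix a point $y_0$ in a color class. Maps that satisfy (2) and vanish at $y_0$ send each $y$ into a fixed compact ball. A second application of Tychonoff's theorem gives a map satisfying (2) on the whole class. ∎

**Remark 2.1.** For $\theta$-sheets with $\theta<\pi/4$, the distortion can be brought arbitrarily close to $1/\cos\theta$, which is less than $\sqrt2$. Take any $0<\epsilon\le\gamma/7$ and always follow Case 2, with $\Phi=L$. If $\rho(x)<\epsilon r$, the point $x'$ sees $y$ itself, so $|Lv|\ge(\cos\theta-4\epsilon)r$. The gluing then preserves the bounds $\cos\theta-5\epsilon$ and $1+\epsilon$ in place of those in (2). The number of charts now also depends on $\epsilon$.

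**Remark 2.2.** The whole weak sheet of Theorem 2.1 embeds in $\mathbb R^{(d+1)N}$, with distortion depending only on $d$ and $\theta$, by the usual argument for unions [9]. Scale the map of each $D$-chart $Y_i$ so that $Da=1$, and extend it to a $1$-Lipschitz map $F_i$ by Kirszbraun's theorem. For $x\in Y_i$ and any $y$,
$$|F_i(x)-F_i(y)|+2\operatorname{dist}(y,Y_i)\ge|x-y|/D.$$
So the functions $F_i$ and $\operatorname{dist}(\cdot,Y_i)$ give the embedding. By [13], a packing bound like Lemma 2.1 would not suffice on its own.

### 2.4 Intrinsic dimension estimator

The first guarantee holds for all data, in any order.

**Theorem 2.2.** *If $\theta^+<\pi/2$, then for every sequence $(Z_n)$ the accepted set $A$ is a weak $\theta^+$-sheet. If $\theta^+<\pi/4$, it is therefore a union of at most $(d+1)^{Cd^2}$ sets that are $D$-charts, where $D=56/(\cos\theta^+-1/\sqrt2)$.*

The proof looks at the first sample to arrive near a pair of points, as in the random partitions of [3].

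*Proof.* For each $x\in A$, choose any plane with $\mathcal N(x)\subset C_\theta(x,V_x)$. Let $x,y\in A$ be distinct, and put $t=|x-y|/(\lambda-1)$. Let $Z_n$ be the first term in $B(x,t)\cup B(y,t)$. By symmetry, assume $Z_n\in B(y,t)$.

All earlier terms are at distance at least $t$ from $x$, while $|Z_n-x|<|x-y|+t=\lambda t$. Hence $Z_n\in\mathcal N(x)$. The angle between $Z_n-x$ and $y-x$ is at most $\arcsin(1/(\lambda-1))$, so $y\in C_{\theta^+}(x,V_x)$. ∎

For the opposite direction, let the $Z_n$ be independent with an arbitrary Borel law $\mu$, and put
$$q(x)=\mathbb P(x\in A).$$
The set of pairs $(x,(Z_n))$ with $x\in A$ is a projection of a Borel set. It is therefore universally measurable, and Fubini's theorem applies. Repeated terms do not change $\mathcal N(x)$. So when $\mu$ is uniform on a finite data set, we may simply shuffle the data.

**Theorem 2.3.** *Let $0\le\alpha<\theta<\pi/2$. Let $\Gamma$ be a Borel set that is an $\alpha$-graph, or an $\alpha$-sheet with $\alpha<\pi/4$. Then, for every Borel probability measure $\mu$ on $H$,*
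$$\int_\Gamma q(x)^{-c}\,d\mu(x)\le1,\qquad c=C^{-d}.\tag8$$

In particular, $\mu\{x\in\Gamma:q(x)\le t\}\le t^c$ for all $t>0$. The measure may be singular on $\Gamma$, and the rest of its mass may cross $\Gamma$, touch it, or accumulate on it.

The theorem follows from the next lemma. It is an analog, for arbitrary measures, of the exponential integrability of Marcinkiewicz integrals [19]. A related first-moment estimate in $\mathbb R^m$ is [2, Proposition 3.1].

**Lemma 2.2.** *Let $0<\epsilon\le1/(2\lambda)$, and let $s$ be an integer with $2^{2-s}\le\epsilon$. Let $\Gamma$ be a nonempty Borel set, $I\subset\mathbb Z$, and $M\ge1$. Suppose that for all $k\in I$ and $z\in H$, the set $\Gamma\cap\bar B(z,2^{k+1})$ splits into at most $M$ Borel sets of diameter at most $\epsilon2^k$. Put*
$$O_k(x)=\{z:\ 2^k<|z-x|\le2^{k+1},\ \operatorname{dist}(z,\Gamma)>\epsilon2^k\}.$$
*Let $p(x)$ be the probability that $\mathcal N(x)$ misses $O_k(x)$ for every $k\in I$. Then $\int_\Gamma p^{-1/(Ms)}d\mu\le1$.*

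*Proof.* By monotone convergence we may assume $I$ is finite. It suffices to consider $x$ in the support of $\mu$. Put
$$b_k(x)=\mu(O_k(x)),\qquad g_k(x)=\mu(B(x,2^k/\lambda))>0.$$

We first show that
$$1/p(x)\le\prod_{k\in I}\big(1+b_k(x)/g_k(x)\big).\tag9$$
For $k\in I$, consider the increasing sets
$$U_k=B(x,2^k/\lambda)\cup\bigcup_{j\in I,\ j\le k}O_j(x).$$
Let $\Omega_k$ be the event that the first term in $U_k$ is not in $O_k(x)$. Its probability is at least $g_k/(g_k+b_k)$.

Suppose $Z_n\in\mathcal N(x)\cap O_k(x)$. Then none of $Z_1,\dots,Z_n$ lies in $B(x,2^k/\lambda)$. So the first term in $U_k$ lies in some $O_j(x)$ with $j\le k$. It is also the first term in $U_j$, so $\Omega_j$ fails. Hence $p(x)\ge\mathbb P(\bigcap_k\Omega_k)$.

The events $\Omega_k$ are independent, as in Rényi's theorem on records [14]. Indeed, let $k'$ be the predecessor of $k$ in $I$. Then $U_{k'}$ is disjoint from $O_k(x)$. Label each $Z_n$ according to whether it lies in $U_{k'}$, in $O_k(x)$, in the rest of $U_k$, or outside $U_k$. The labels determine $\Omega_k$. The earlier events are determined by the subsequence of terms in $U_{k'}$, which is independent of the labels. This proves (9).

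Next, for $K\subset I$, put
$$w_K=\prod_{k\in K}\Big(1+\frac{b_k}{Mg_k}\Big).$$
Suppose that the elements of $K$ are all at most $k$ and differ pairwise by at least $s$. We claim that for every Borel $F\subset\Gamma$,
$$\int_Fw_K\,d\mu\le\mu\{z:\operatorname{dist}(z,F)\le2^{k+1}\}.\tag{10}$$

We use induction on $|K|$, the empty case being clear. We may take $k=\max K$. With $K'=K\setminus\{k\}$, Fubini's theorem gives
$$\int_Fw_K\,d\mu=\int_Fw_{K'}\,d\mu+\int_H\bigg(\frac1M\int_{\{x\in F:\,z\in O_k(x)\}}\frac{w_{K'}(x)}{g_k(x)}\,d\mu(x)\bigg)d\mu(z).$$
Since $2^{k-s+1}\le\epsilon2^{k-1}$, induction bounds the first term by $\mu\{\operatorname{dist}(\cdot,F)\le\epsilon2^{k-1}\}$. The expression in parentheses vanishes unless $\epsilon2^k<\operatorname{dist}(z,F)\le2^{k+1}$. So it is enough to show that this expression is at most $1$.

Let $F'$ be one of the at most $M$ pieces of $\Gamma\cap\bar B(z,2^{k+1})$. For every $x\in F'$, the closed $\epsilon2^{k-1}$-neighborhood of $F'$ lies in $B(x,2^k/\lambda)$. By induction,
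$$\int_{F'}w_{K'}\,d\mu\le\inf_{F'}g_k,\qquad\text{and so}\qquad\int_{F'}\frac{w_{K'}}{g_k}\,d\mu\le1.$$
Summing over the pieces proves (10).

Finally, split $I$ into its residue classes $K_1,\dots,K_s$ modulo $s$. We have $1+u\le(1+u/M)^M$ for $u\ge0$. Together with (9) and the inequality of arithmetic and geometric means, this gives
$$p^{-1/(Ms)}\le\Big(\prod_iw_{K_i}\Big)^{1/s}\le\frac1s\sum_iw_{K_i}.$$
By (10), the right side has integral at most $1$ over $\Gamma$. ∎

*Proof of Theorem 2.3.* Take $I=\mathbb Z$ and $\epsilon=\min(1/(2\lambda),\sin(\theta-\alpha))$. An $\epsilon2^{k-1}$-separated subset of $\Gamma\cap\bar B(z,2^{k+1})$ has at most $C^d$ points. For sheets this is Lemma 2.1, and for graphs it follows by projecting onto the plane. A maximal such subset gives the splitting required in Lemma 2.2, with $M\le C^d$.

Let $x\in\Gamma$, and let $z\ne x$ lie in no $O_k(x)$. Then some $y\in\Gamma$ has $|z-y|<\epsilon|z-x|$. The angle between $z-x$ and $y-x$ is at most $\theta-\alpha$, so $z\in C_\theta(x,V_x)$. Moreover, a point in the support of $\mu$ is almost surely in the closure of $\{Z_n\}$. Hence $q\ge p$ almost everywhere on $\Gamma$, and Lemma 2.2 gives (8). ∎

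### 2.5 Conical entropy

Define the *conical entropy* of $\mu$ by
$$\mathcal E=\int\log\frac1{q(x)}\,d\mu(x).$$
For a class of sets $\mathcal C$, let $h(\mu;\mathcal C)$ be the infimum of $\sum_i\mu(Y_i)\log(1/\mu(Y_i))$ over countable families of disjoint Borel sets $Y_i\in\mathcal C$ whose union has full measure. If there is no such family, put $h=\infty$.

**Theorem 2.4.** *Let $\mu$ be a Borel probability measure on $H$, and let $0\le\alpha<\theta$.*

*(a) If $\theta^+<\pi/4$ and $D$ is as in Theorem 2.2, then*
$$\mathcal E\le C^d\,h(\mu;\alpha\text{-sheets}),\qquad h(\mu;D\text{-charts})\le\mathcal E+\log(1+\mathcal E)+Cd^2\log(d+1).$$

*(b) If $H=\mathbb R^m$ and $\theta^+<\beta<\pi/2$, then*
$$\mathcal E\le C^d\,h(\mu;\alpha\text{-graphs}),\qquad h(\mu;\beta\text{-graphs})\le\mathcal E+\log(1+\mathcal E)+Cdm.$$

A test made separately at each point thus gives upper and lower bounds on the cost of decomposing the whole distribution.

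*Proof.* By (8) and Jensen's inequality,
$$\int_\Gamma\log\frac1q\,d\mu\le c^{-1}\mu(\Gamma)\log\frac1{\mu(\Gamma)}.$$
Summing over a decomposition proves both upper bounds on $\mathcal E$.

For the other bounds, assume $\mathcal E<\infty$. Let $A_1,A_2,\dots$ be independent copies of $A$, and put $J(x)=\min\{i:x\in A_i\}$. Then $\mathbb E\log J(x)\le\log(1/q(x))$. Fix an outcome with $\int\log J\,d\mu\le\mathcal E$.

If $\mathcal E>0$, compare the law of $J$ under $\mu$ with the weights $i^{-1-1/\mathcal E}$, as in [11]. These weights sum to at most $1+\mathcal E$. By Gibbs' inequality, the entropy of $J$ is at most $\mathcal E+1+\log(1+\mathcal E)$. If $\mathcal E=0$, then $J=1$ almost everywhere, and the same bound holds.

For (a), split each set $\{J=i\}$ using the closures of the charts of Theorem 2.2. This adds at most $Cd^2\log(d+1)$ to the entropy. Removing null sets makes all cells Borel.

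For (b), cover the set of linear contractions $\mathbb R^m\to\mathbb R^d$ by $C^{dm}$ operator-norm balls of radius $\cos\theta^+-\cos\beta$, centered at contractions. Sort the points of $A_i$ by the ball containing $T_x$. On the class with center $T$, Theorem 2.2 gives $|T(x-y)|\ge\cos\beta\,|x-y|$. So the class is a $\beta$-graph over the range of $T^*$, and so is its closure. Splitting by these closures adds at most $Cdm$ to the entropy. ∎

**Corollary 2.1.** *Let $\mu$ be any Borel probability measure on $H$. Let $R$ be the set of $x$ such that $q(x)>0$ for some rational $\theta,\lambda$ with $\theta^+<\pi/2$. Then $\mu$-almost all of $R$ is covered by countably many Lipschitz graphs over planes, and $\mu(\Gamma\setminus R)=0$ for every such graph $\Gamma$.*

*Proof.* The second assertion follows from (8). For the first, fix $\theta,\lambda$. Almost surely, $\bigcup_iA_i$ contains $\mu$-almost every point with $q>0$. The contractions $H\to\mathbb R^d$ form a separable set in operator norm. So the argument for (b) splits each $A_i$ into countably many graphs. ∎

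This solves the identification problem of [2] for probability measures on Hilbert space, without the doubling assumption of [12].

## 3 Computing *cdim*

### 3.1 Algorithm

The test by obtuse angles in [17] is not exact above dimension two. The following test has a guarantee in every dimension, at the price of an arbitrarily small gap between two angles $\theta'<\theta$. It is a search in the style of [16].

Put $\epsilon=(\cos\theta'-\cos\theta)/3$ and $G=\lfloor d/\epsilon^2\rfloor+1$. Let $\mathcal L$ be an $(\epsilon/\sqrt G)$-net of the unit ball of $\mathbb R^d$, of size at most $(Cd)^d$. The input consists of the $k$ normalized neighbor vectors, and the first call has $j=0$.

**Algorithm 3.1.** Test$(w_1,\dots,w_j;\ \ell_1,\dots,\ell_j)$

1. Put $W=\operatorname{span}(w_i)$, $L=\sum_i\ell_i\langle w_i,\cdot\rangle$, and $V=\operatorname{range}L^*$.
2. If every input vector lies in $C_\theta(0,V)$, output $V$ and end the whole search.
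3. Choose an input vector $u$ outside this cone. If $j=G$ or $u\in W$, abandon this branch.
4. Let $w_{j+1}$ be the normalization of $P_{W^\perp}u$, and recurse with each $\ell_{j+1}\in\mathcal L$.

**Proposition 3.1.** *In $\mathbb R^m$ the test takes time $(d+1)^{Cd^2}km$. Any plane it outputs makes an angle at most $\theta$ with all the input vectors. It outputs a plane whenever some plane makes an angle at most $\theta'$ with all of them.*

*Proof.* The search tree has depth at most $G$ and degree $|\mathcal L|$, which gives the running time. The second assertion is step 2.

Let $T:H\to\mathbb R^d$ correspond to a plane with angles at most $\theta'$. Follow a branch on which $|\ell_i-Tw_i|\le\epsilon/\sqrt G$, so that $\|L-TP_W\|\le\epsilon$. A vector $u$ chosen in step 3 satisfies
$$|Lu|=|LP_Vu|\le(1+\epsilon)\cos\theta.$$
Hence $|TP_{W^\perp}u|\ge\cos\theta'-\cos\theta-2\epsilon=\epsilon$. So $u\notin W$ and $|Tw_{j+1}|\ge\epsilon$. By (1) this cannot happen $G$ times, so the branch succeeds in step 2. ∎

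### 3.2 Sampling errors

The remedy for noise proposed in [17] is to discard very close neighbors. Both guarantees survive it. For $\tau>0$, define $A^\tau$ and $q^\tau$ using $\mathcal N(x)\setminus\bar B(x,\tau)$ in place of $\mathcal N(x)$.

**Proposition 3.2.** *Let $0\le\alpha<\theta$ and $\theta^+<\pi/4$. Then $A^\tau$ lies within distance $2\tau$ of a union of at most $(d+1)^{Cd^2}$ $D$-charts, with $D$ as in Theorem 2.2. There is $a=a(\alpha,\theta,\lambda)>0$ such that the open $a\tau$-neighborhood $\Gamma'$ of any $\alpha$-sheet $\Gamma$ satisfies*
$$\int_{\Gamma'}(q^\tau)^{-c}\,d\mu\le1,\qquad c=C^{-d}.$$

*Proof.* If $|x-y|\ge2\tau$, the term $Z_n$ in the proof of Theorem 2.2 has $|Z_n-x|>\frac23|x-y|>\tau$, so it is not discarded. A maximal $2\tau$-separated subset of $A^\tau$ is therefore a weak $\theta^+$-sheet, and Theorem 2.1 applies to it.

For the second assertion, put
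$$\epsilon=\tfrac12\min(1/\lambda,\sin(\theta-\alpha)),\qquad a=\epsilon/16,\qquad I=\{k:2^{k+1}>\tau\}.$$
For $k\in I$, moving each point by less than $a\tau$ turns an $\epsilon2^{k-1}$-separated subset of $\Gamma'$ into an $\epsilon2^{k-2}$-separated subset of $\Gamma$. By Lemma 2.1, Lemma 2.2 applies to $\Gamma'$ with $M\le C^d$.

Suppose $x\in\Gamma'$, $|z-x|>\tau$, and $z$ lies in no $O_k(x)$ with $k\in I$. Fix $\bar x\in\Gamma$, independently of $z$, within $a\tau$ of $x$. Then some $\bar y\in\Gamma$ satisfies
$$|(z-x)-(\bar y-\bar x)|\le\epsilon|z-x|+2a\tau\le\sin(\theta-\alpha)|z-x|.$$
Hence $z\in C_\theta(x,V_{\bar x})$, and we conclude as in Theorem 2.3. ∎

### 3.3 Extraction of sheets

**Theorem 3.1.** *Fix $\alpha<\pi/4$. There are constants $C,D$, depending only on $\alpha$, and a randomized algorithm with the following property. Given any $n$ points of $\mathbb R^m$, an integer $d\ge1$, and $0<\delta<1/2$, put*
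$$F=(d+1)^{Cd^2}\delta^{-C^d}.$$
*In time $F\cdot\operatorname{poly}(n,m)$, the algorithm outputs at most $F$ $D$-charts, together with their maps into $\mathbb R^d$. With probability at least $1-\delta$, the uncovered points contain no $\alpha$-sheet of more than $\delta n$ points.*

*Proof.* Choose $\alpha<\theta'<\theta$ and $\lambda$ with $\theta^+<\pi/4$. In one round, shuffle the data and run Algorithm 3.1 on every neighborhood. By the proof of Theorem 2.2, the points that pass form a weak $\theta^+$-sheet with the planes returned. Theorem 2.1 computes its charts.

Let $q$ and $c$ refer to the angle $\theta'$ and the uniform distribution on the data. Each point $x$ passes a round with probability at least $q(x)$. Put $t=(\delta/2)^{1/c}$, and perform $\lceil t^{-1}\log(2/\delta^2)\rceil$ independent rounds.

By (8), every $\alpha$-sheet has at most $\delta n/2$ points with $q\le t$. The expected number of uncovered points with $q>t$ is at most $\delta^2n/2$. By Markov's inequality, this number is at most $\delta n/2$ with probability at least $1-\delta$. On that event the conclusion holds for all sheets at once. ∎

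## 4 Examples and Comparisons

### 4.1 The angle π/4

Let $e_1,\dots,e_n$ be orthonormal. Each $e_j-e_i$ with $j\ne i$ makes an angle of exactly $\pi/4$ with $\mathbb Re_i$. So these points form a $\pi/4$-sheet with one-dimensional planes, and all are accepted whatever the neighborhoods. By comparison of volumes, a $D$-chart contains at most $(2D+1)^d$ of them. Hence no bounds on the number and distortion of charts, independent of $n$ and $m$, hold at $\theta=\pi/4$.

This configuration occurs in ordinary noise. The line from $e_i$ to the centroid of the other points makes with each $e_j-e_i$ an angle whose squared cosine is $n/(2n-2)>1/2$. Take $n\ge2$ independent standard Gaussian vectors in $\mathbb R^m$, with $n$ fixed and $m\to\infty$. Their Gram matrix divided by $m$ tends to the identity. So, with probability tending to one, the definition of [17] gives dimension at most one at every point of this pure noise.

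### 4.2 Linear charts

Let $d=2$ and $0<\theta<\pi/4$. Fix a unit vector $e\in\mathbb R^m$, and let $(u_j)$ be dense in the unit sphere of $e^\perp$. The set
$$Y=\bigcup_{j\ge1}\{je+tu_j:\ 0\le t\le\tfrac12\tan\theta\}$$
is a $\theta$-sheet, with plane $\operatorname{span}(e,u_j)$ on the $j$-th segment.

Suppose $Y$ is covered by $N<(m-1)/2$ charts with linear maps $L_i$. These maps have a common unit null vector $u\in e^\perp$. Every segment has two points in one chart, so $\max_i|L_iu_j|$ is bounded away from zero. This is impossible for $u_j$ close to $u$. The independence of $m$ in Theorem 2.1 therefore requires nonlinear maps.

### 4.3 Intersecting manifolds

On a submanifold of reach at least $R$, the distance from $y-x$ to the tangent space at $x$ is at most $|y-x|^2/(2R)$ [5, Theorem 4.18]. If its dimension is at most $d$, every patch of diameter at most $2R\sin\alpha$ is thus an $\alpha$-sheet. Suppose $\mu$ is carried by $K$ such patches, from any number of manifolds. With angles as in Theorem 2.4(a), we get $\mathcal E\le C^d\log K$, for every distribution on the patches and every pattern of intersection.

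Now let $\mu$ be a countable mixture of absolutely continuous measures on $C^1$ submanifolds of various finite positive dimensions, and let $0<\theta<\theta^+<\pi/2$. At almost every point of a $k$-dimensional component, the least $d$ with $q(x)>0$ is $k$. Indeed, the component is carried by countably many $(\theta/2)$-graphs of dimension $k$, so (8) applies for $d=k$. It gives no mass to graphs of smaller dimension, so Corollary 2.1 excludes $d<k$.

## 5 Conclusions and Remarks

With multiscale neighborhoods and $\theta^+<\pi/4$, conical dimension certifies coordinates: the accepted points have a bounded atlas in $\mathbb R^d$, whatever the data. In the other direction, points of narrower sheets are accepted with a probability controlled by (8), whatever surrounds them.

Three limitations remain. The exponent in (8) is exponentially small in $d$, so the running time in Theorem 3.1 is of theoretical interest, and we report no experiments. The charts need not coincide with the manifolds that generated the data. Finally, we do not know the optimal number of charts in Theorem 2.1, or the optimal distortion as $\theta$ approaches $\pi/4$.
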